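\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\cx}{\mathcal{X}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\natu}{\mathbb{N}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\bsu}{\boldsymbol{u}}
\newcommand{\bsk}{{\boldsymbol{k}}}
\newcommand{\bsl}{{\boldsymbol{l}}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\vol}{\mathbf{vol}}
\newcommand{\vhk}{\mathrm{V}_{\mathrm{HK}}}
\newcommand{\bvhk}{\mathrm{BVHK}}
\newcommand{\gu}{\gamma_{\mathrm U}}
\newcommand{\gi}{\gamma_{\mathrm I}}
\newcommand{\au}{\alpha_{\mathrm U}}
\newcommand{\ai}{\alpha_{\mathrm I}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
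\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Optimal transformations for quasi-Monte Carlo\\ on H\"older and convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the best convergence exponents that can be guaranteed when quasi-Monte Carlo points are sent by a fixed transformation into a domain $\cx\subset\real^d$, $d\ge2$, whose boundary has H\"older smoothness $s\ge1$. The integrands are smooth, and the transformation may be any Borel map from a cube of any dimension. With uniformity preserving maps, scrambled nets attain root mean squared error $O(n^{-1/2-\alpha+\epsilon})$ for $\alpha=\max\{s/(d-1),(s+1/2)/d\}$. Importance sampling raises $\alpha$ to $(s+1)/(d-1)$. The corresponding powers of the star discrepancy in a deterministic error bound are $\min\{1,(s+1)/d\}$ and, up to $\epsilon$, $\min\{1,(s+1)/(d-1)\}$. For most star-shaped domains, in the sense of Baire category, no transformation improves on these four exponents. For convex bodies with $d\ge3$ we determine three of the four. A uniformity preserving map of bounded Hardy-Krause variation exists for every convex body in $\real^d$ if and only if $d\le3$.
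\end{abstract}

\section{Introduction}

Quasi-Monte Carlo (QMC) points are built in a cube, and many integrals are posed on some other set. Let $P_\cx$ be the uniform distribution on $\cx\subset\real^d$ and let $\mu=\int f\rd P_\cx$. The usual remedy is a transformation $\tau:[0,1)^m\to\cx$, perhaps with a weight $J$, for which
\begin{align}\label{eq:sampler}
\int f\rd P_\cx=\int_{[0,1)^m}J(\bsu)f(\tau(\bsu))\rd\bsu
\end{align}
for all bounded Borel $f$. The estimate of $\mu$ is then $\hat\mu=n^{-1}\sum_{i=1}^nJ(\bsu_i)f(\tau(\bsu_i))$. If $J\equiv1$ then $\tau$ is uniformity preserving. Other choices of $J$ give importance sampling, with rejection sampling as a special case.

\cite{bo16} asked when such a transformation keeps the accuracy that QMC has on the cube. They gave conditions for $f\circ\tau$ to have bounded variation in the sense of Hardy and Krause (BVHK), and for scrambled nets to reach the root mean squared error (RMSE) of $O(n^{-3/2+\epsilon})$ from \cite{o97b}. Several familiar maps failed their tests, and on the simplex they turned to importance sampling. This raises two questions. When a transformation fails, is there a better one, or can the domain itself be the obstacle? And can importance sampling achieve a rate that no uniformity preserving map achieves?

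We answer both by optimizing over all pairs $(\tau,J)$ and all $m$. For smooth $f$, consider error bounds $O((D_n^*)^\gamma)$ that hold for all point sets, where $D_n^*$ is the star discrepancy, and RMSE bounds $O(n^{-1/2-\alpha})$ that hold for all scrambled nets. Suppose that $d\ge2$ and that $\partial\cx$ has H\"older smoothness $s\ge1$, where $s=1$ means Lipschitz. Then the suprema of the exponents that can be guaranteed are as follows.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcc}
\hline
& Discrepancy, $\gamma$ & Scrambled nets, $\alpha$\\
\hline
Uniformity preserving & $\min\Bigl\{1,\dfrac{s+1}{d}\Bigr\}$ & $\max\Bigl\{\dfrac{s}{d-1},\dfrac{s+1/2}{d}\Bigr\}$\\
Importance sampling & $\min\Bigl\{1,\dfrac{s+1}{d-1}\Bigr\}$ & $\dfrac{s+1}{d-1}$\\[1ex]
\hline
\end{tabular}
\end{center}
Thus the domain can be the obstacle, and importance sampling can beat every uniformity preserving map by a power of $n$. The upper right entry comes from two different maps. They trade places at $s=(d-1)/2$, where the RMSE is about $1/n$. Convex bodies in $d\ge3$ dimensions behave like $s=2$ in the other three entries, despite their edges and corners. For them we only bound the upper right entry.

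Section~\ref{sec:smooth} has the definitions and the main theorems. Section~\ref{sec:cond} gives a necessary condition for each kind of error bound in terms of Haar expansions, and a sufficient condition in terms of piecewise polynomials. Section~\ref{sec:counter} constructs domains that defeat all transformations at once. Section~\ref{sec:maps} constructs the two uniformity preserving maps, and Section~\ref{sec:nonunif} treats importance sampling.

The earlier bounds that we know for general domains give little credit for regularity of the boundary. Rejection sampling from a convex set has $\gamma=1/d$ through the isotropic discrepancy \citep{n92,zd14}, and \cite{hm72} found the same exponent for the discrepancy of sequentially inverted points. For scrambled nets with rejection, \cite{hw15} proved an RMSE of $O(n^{-1/2-1/(4d-2)+\epsilon})$. The scrambled geometric nets of \cite{bo17} have $\alpha=1/d$ on a domain with a suitable recursive partition. The negative results of \cite{bo16} concern particular maps, and that of \cite{zd14} concerns rejection. We know of no earlier negative result for these domains that covers all transformations. Proving non-representability by comparing metric entropies is an old idea of Vitushkin and Kolmogorov; see \cite{kt59}. For uniformity preserving maps that comparison is too weak, and we have to localize it to a set that depends on the unknown map.

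\section{Smoothness conditions}\label{sec:smooth}

Throughout, $d\ge2$ and $b\ge2$ are integers. Write $s=s_0+\beta$ with $s_0\in\natu_0$ and $0<\beta\le1$. Then $\ch^s$ is the class of functions whose derivatives up to order $s_0$ are bounded and $\beta$-H\"older. A \emph{domain of class} $s\ge1$ is the closure of a bounded connected open set which, near each boundary point and in suitable orthonormal coordinates, is the region below the graph of a function in $\ch^s$. A convex body is a compact convex set with nonempty interior. It is a domain of class $1$.

A \emph{sampler} for $\cx$ is a pair of Borel functions $(\tau,J)$ on some $[0,1)^m$, with $J$ bounded, that satisfies~\eqref{eq:sampler}. Our negative results allow $J$ to change sign. Our constructions all have $J\ge0$.

A sampler has \emph{discrepancy exponent} $\gamma\in(0,1]$ if for every $f\in C^\infty(\real^d)$ there is a $C$ with
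\begin{align}\label{eq:disc}
|\hat\mu-\mu|\le C\,D_n^*(\bsu_1,\dots,\bsu_n)^\gamma
\end{align}
for all $n$ and all $\bsu_1,\dots,\bsu_n\in[0,1)^m$. It has \emph{scrambled net exponent} $\alpha>0$ in base $b$ if for every $f\in C^\infty(\real^d)$ and every $t$ there is a $C$ with
\begin{align}\label{eq:rmse}
\mathbb{E}\bigl((\hat\mu-\mu)^2\bigr)^{1/2}\le Cn^{-1/2-\alpha}
\end{align}
whenever the $n=b^q$ points are a nested uniform scramble of a $(t,q,m)$-net in base $b$. See \cite{n92} for nets and for the Koksma-Hlawka inequality.

Let $\gi(\cx)$ and $\ai(\cx)$ be the suprema of these exponents over all samplers. Let $\gu(\cx)$ and $\au(\cx)$ be the suprema over samplers with $J\equiv1$. The results hold in every base $b$, and the sampler may depend on $b$. It may not depend on $n$, so we say nothing about rules that are redesigned for each sample size.

A property holds for \emph{most} points of a Baire space if it holds off a countable union of nowhere dense sets. Such points are dense. We give convex bodies the Hausdorff metric. By most star-shaped domains of class $s$ we mean the sets
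\begin{align}\label{eq:star}
\cx_h=\{r\theta\mid\theta\in\sph,\ 0\le r\le h(\theta)^{1/d}\}
\end{align}
for most positive $h$ in the closure of $C^\infty(\sph)$ in the $\ch^s$ norm.

\begin{theorem}\label{thm:holder}
Let $d\ge2$ and $s\ge1$. Every domain $\cx\subset\real^d$ of class $s$ has
\begin{align*}
\gu&\ge\min\Bigl\{1,\frac{s+1}d\Bigr\}, &
\au&\ge\max\Bigl\{\frac s{d-1},\frac{s+1/2}d\Bigr\},\\
\gi&\ge\min\Bigl\{1,\frac{s+1}{d-1}\Bigr\}, &
\ai&\ge\frac{s+1}{d-1}.
\end{align*}
For most star-shaped domains of class $s$, all four are equalities.
\end{theorem}

\begin{theorem}\label{thm:convex}
Let $d\ge3$. Every convex body $\cx\subset\real^d$ has
\[
\gu\ge\frac3d,\qquad \gi\ge\min\Bigl\{1,\frac3{d-1}\Bigr\},\qquad \ai\ge\frac3{d-1},\qquad \au\ge\frac2d.
\]
For most convex bodies the first three are equalities, and $\au\le\max\{2/(d-1),5/(2d)\}$.
\end{theorem}

\begin{theorem}\label{thm:bvhk}
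Let $\cx\subset\real^d$ be a domain of class $s\ge d-1$, or a convex body with $d\le3$. Then there is a uniformity preserving $\tau:[0,1]^d\to\cx$ with $f\circ\tau\in\bvhk$ for all $f\in C^d(\real^d)$. For most star-shaped domains of class $s<d-1$, and for most convex bodies with $d\ge4$, every uniformity preserving map from every $[0,1]^m$ has a component $\tau_j\notin\bvhk$.
\end{theorem}

For example, on every convex body in $\real^4$ importance sampling lets scrambled nets reach an RMSE of $O(n^{-3/2+\epsilon})$. On most of those bodies, no uniformity preserving map guarantees $O(n^{-7/6-\epsilon})$.

The negative parts of these theorems are proved in Section~\ref{sec:counter} and the positive parts in Sections~\ref{sec:maps} and~\ref{sec:nonunif}. The letters $C$ and $c$ denote positive constants that can change between occurrences. They do not depend on the points or on the scale under discussion.

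\section{Necessary and sufficient conditions}\label{sec:cond}

For $\bsk\in\natu_0^m$, a box of shape $\bsk$ is a half-open $b$-adic box with sides $b^{-k_j}$. We write $|\bsk|=\sum_jk_j$. Let $E^j_k$ average a function over the $b$-adic intervals of length $b^{-k}$ in coordinate $j$, and let $E^j_{-1}=0$. The Haar projections are
\[
\Delta_\bsk=\prod_{j=1}^m\bigl(E^j_{k_j}-E^j_{k_j-1}\bigr).
\]
Put $g=J\cdot(f\circ\tau)$. \cite{o97a} showed that after a nested uniform scramble of any $n$ points, $\hat\mu$ is unbiased with variance
\begin{align}\label{eq:var}
\frac1n\sum_{\bsk\ne0}\Gamma_\bsk\Vert\Delta_\bsk g\Vert_2^2,\qquad
\Gamma_\bsk=\frac1n\sum_{i,i'=1}^n\ \prod_{j:k_j\ge1}\frac{bN_{ii'j}(k_j)-N_{ii'j}(k_j-1)}{b-1}.
\end{align}
Here $N_{ii'j}(k)$ is $1$ if $u_{ij}$ and $u_{i'j}$ share their first $k$ digits, and is $0$ otherwise. For a $(t,q,m)$-net, $\Gamma_\bsk=0$ when $|\bsk|\le q-t$, and $0\le\Gamma_\bsk\le C(b,t,m)$ always \citep{o98}.

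\subsection{A necessary condition}

\begin{lemma}\label{lem:nec}
Fix $f$. If~\eqref{eq:disc} holds, then $\Vert\Delta_\bsk g\Vert_1\le C2^{-\gamma|\bsk|}$ for the projections in base $2$. If~\eqref{eq:rmse} holds for every $t$, then $\Vert\Delta_\bsk g\Vert_2\le Cb^{-\alpha|\bsk|}$.
\end{lemma}
\begin{proof}
The first claim uses the test functions of \cite{r54}. For $\bsk\ne0$ let $r=\operatorname{sign}(\Delta_\bsk g)$. This is a signed sum of Haar functions with disjoint supports. Hence $1+r$ is a probability density and $\int gr=\Vert\Delta_\bsk g\Vert_1$. At most one of those Haar functions contributes to the integral of $r$ over an anchored box, so that integral is at most $2^{-|\bsk|}$ in absolute value. Draw the $\bsu_i$ independently from $1+r$. Almost surely $\limsup D_n^*\le2^{-|\bsk|}$ and $\hat\mu-\mu\to\Vert\Delta_\bsk g\Vert_1$, which gives the claim.

For the second claim, choose $t_0$ so that $(t_0,q,m)$-nets exist for all $q\ge t_0$ \citep[Chapter 4]{n92}. Let $\bsk^-$ have entries $\max(k_j-1,0)$. We may assume that $q=|\bsk^-|$ is large. Take a $(t_0,q,m)$-net. Only pairs of points in a common box of shape $\bsk^-$ contribute to $\Gamma_\bsk$, and each such box holds at most $b^{t_0}$ points.

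Let $I=t_0+2$. For each $j$ with $k_j\ge1$, apply a uniform random permutation of the $b^I$ digit strings to digits $k_j,\dots,k_j+I-1$ of coordinate $j$. Use the same permutation for all points and independent permutations for different $j$. The preimage of a box of shape $\bsl$ is a union of boxes of a shape $\bsl'$ with $|\bsl'|\le|\bsl|+mI$, and has the same volume. The new points are therefore a $(t_0+mI,q,m)$-net.

For a pair in a common box of shape $\bsk^-$, the $j$th factor in~\eqref{eq:var} is $1$ if the two strings agree, and it has mean $-1/(b^I-1)$ if they differ. The terms with $i=i'$ contribute $1$ to $\Gamma_\bsk$, so
\[
\mathbb{E}(\Gamma_\bsk)\ge1-b^{t_0}/(b^I-1)\ge1/2.
\]
Some $(t_0+mI,q,m)$-net thus has $\Gamma_\bsk\ge1/2$. Now \eqref{eq:rmse} and~\eqref{eq:var} give $\Vert\Delta_\bsk g\Vert_2\le Cb^{-\alpha q}$, and $q\ge|\bsk|-m$.
\end{proof}

If $t_0=0$ then $\Gamma_\bsk=1$ before any permutation. Our negative results therefore also apply to any single family of $(0,q,m)$-nets with $q=1,2,\dots$, such as Faure's.

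\subsection{A sufficient condition}

Given positive integers $A_1,\dots,A_m$, let $\cg_\ell$ be the grid of boxes of shape $(A_1\ell,\dots,A_m\ell)$, and let $v_\ell$ be the volume of one box. We call a bounded function $g$ \emph{$(\alpha,p)$-approximable} if, for some such grids, there are functions $g_\ell$ and $e_\ell$ with
\begin{align}\label{eq:approx}
|g-g_\ell|\le e_\ell\ \text{ everywhere},\qquad \Vert e_\ell\Vert_p\le Cv_\ell^\alpha.
\end{align}
On each box of $\cg_\ell$ we require $e_\ell$ to be constant and $g_\ell$ to be a polynomial whose degree is bounded independently of $\ell$. It is enough to check large $\ell$, and we take $g_0=0$. The property persists when $\alpha$ or $p$ is reduced.

Let $\mathcal I_\nu:[0,1)^{\nu m}\to[0,1)^m$ form each output coordinate by interlacing the digits of $\nu$ input coordinates. This map preserves uniformity, and $\mathcal I_1$ is the identity. Its use with scrambled nets is due to \cite{d11}. It is the reason that $\alpha$ can exceed $1$ in our theorems.

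\begin{lemma}\label{lem:suff}
If $g$ is $(\alpha,1)$-approximable with $0<\alpha<1$, then~\eqref{eq:disc} holds with $\gamma=\alpha$. If $g$ is $(\alpha,2)$-approximable with $0<\alpha<\nu$, then scrambled $(t,q,\nu m)$-nets integrate $g\circ\mathcal I_\nu$ with RMSE $O(n^{-1/2-\alpha}(\log n)^{(\nu m-1)/2})$.
\end{lemma}
\begin{proof}
A polynomial $P$ of bounded degree on a box $Q$ has $\vhk(P1_Q)\le C\sup_Q|P|$. To see this, expand $P$ in monomials after rescaling $Q$ to the unit cube. Each monomial, extended by zero, is a product of univariate functions of size at most $1$ and variation at most $2$. Since $|g_\ell-g_{\ell-1}|\le e_\ell+e_{\ell-1}$, both $g_\ell-g_{\ell-1}$ and $e_\ell$ have variation at most $Cv_\ell^{\alpha-1}$. Summing over $\ell\le L$ gives $\vhk(g_L\pm e_L)\le Cv_L^{\alpha-1}$. These two functions bracket $g$, so the Koksma-Hlawka inequality yields
\[
|\hat\mu-\mu|\le C(v_L^\alpha+D_n^*v_L^{\alpha-1}).
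\]
Choose $v_L\asymp D_n^*$ to get the first claim.

For the second, use only every $\nu$th grid. Then $\mathcal I_\nu$ pulls the boxes of $\cg_\ell$ back to the boxes of one shape $\bsl$, with $b^{-|\bsl|}=v_\ell$. Let $F=(g_\ell-g_{\ell-1})\circ\mathcal I_\nu$ and $U=\{j\mid k_j>l_j\}$. The factors of $\Delta_\bsk$ with $j\notin U$ are contractions of $L^2$. The other factors produce an average of mixed differences of $F$ within a single box of shape $\bsl$.

In such a difference $u_j$ moves within a $b$-adic interval of length $b^{1-k_j}$. This moves one output coordinate by at most a fraction $b^{\nu(l_j-k_j+1)}$ of the side of its box. Each output is a sum of functions of single inputs, so we have an iterated difference of a polynomial. It is at most
\[
C(e_\ell+e_{\ell-1})\prod_{j\in U}b^{\nu(l_j-k_j)}\le C(e_\ell+e_{\ell-1})\bigl(b^{-|\bsk|}/v_\ell\bigr)^\nu.
\]
Taking $v_L\asymp b^{-|\bsk|}$, we obtain
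\[
\Vert\Delta_\bsk(g\circ\mathcal I_\nu)\Vert_2\le Cv_L^\alpha+Cb^{-\nu|\bsk|}\sum_{\ell\le L}v_\ell^{\alpha-\nu}\le Cb^{-\alpha|\bsk|}.
\]
Now sum~\eqref{eq:var} over $|\bsk|>q-t$.
\end{proof}

\section{Counter-examples}\label{sec:counter}

Here we use only the integrands $1,x_1,\dots,x_d$, which turn into the components of $Z=(J,J\tau)$. For $p\in\{1,2\}$ and $\alpha,M>0$ define
\[
\cb=\cb(m,b,p,\alpha,M)=\bigl\{Z\in L^1([0,1)^m;\real^{d+1})\bigm|\Vert\Delta_\bsk Z\Vert_p\le Mb^{-\alpha|\bsk|}\text{ for all }\bsk\bigr\}.
\]
By Lemma~\ref{lem:nec}, an accurate sampler has $Z$ in some $\cb$. The set $\cb$ is compact in $L^1$, because it is closed and bounded and its Haar series have uniformly small tails. We will show that it has too few members to serve all domains.

\subsection{A weighted entropy bound}

In the next lemma it matters that the approximating family does not depend on the weight $W$.

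\begin{lemma}\label{lem:code}
Let $n\ge3$, $0<w\le1$ and $L=\log(n/w)$. There is a family $\mathcal F$ of at most $\exp(CnL^{m+1})$ functions with the following property. If $Z\in\cb$, $0\le W\le1/w$ and $\int W\le1$, then some $\widetilde Z\in\mathcal F$ has
\[
\int W|Z-\widetilde Z|\le CL^mn^{-\alpha}\max\{1,w^{\alpha-1/p}\}.
\]
\end{lemma}
\begin{proof}
Let $K=\lceil\log_b(nw^{-1/\alpha})\rceil$. Discarding all $\Delta_\bsk Z$ with $|\bsk|>K$ costs at most $Cw^{-1}K^mb^{-\alpha K}\le CK^mn^{-\alpha}$.

For $|\bsk|\le K$ put $B=b^{|\bsk|}$ and write $\Delta_\bsk Z=\sum_Rc_R1_R$ over the $B$ boxes of shape $\bsk$. Then $\sum_R|c_R|^p\le M^pB^{1-\alpha p}$. Keep the $n$ boxes with the largest values of $W_R=\int_RW$, or all boxes if $B\le n$. A discarded box has $W_R\le\min\{1/n,1/(wB)\}$. Since $\sum_RW_R\le1$, the discarded boxes cost
\[
\sum|c_R|W_R\le\Bigl(\sum|c_R|^pW_R\Bigr)^{1/p}\le MB^{-\alpha}\min\{B/n,1/w\}^{1/p}.
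\]
Over $B\ge n$ the right side is largest at $B=n$ or at $B=n/w$. It is therefore at most $Mn^{-\alpha}\max\{1,w^{\alpha-1/p}\}$.

Finally, round the retained $c_R$ to the lattice $n^{-\alpha}\mathbb Z^{d+1}$, at a cost of $Cn^{-\alpha}$ per shape. There are at most $(K+1)^m$ shapes and $n$ terms per shape. The box and the coefficient of a term can be specified with $O(K)$ bits.
\end{proof}

\subsection{Perturbing the boundary}

For a compactly supported Lipschitz function $\psi$ on $\real^d$, put $\psi^*(a,x)=a\psi(x/a)$ for real $a\ne0$, and $\psi^*(0,x)=0$. This function is continuous. Its partial derivatives are $\nabla\psi(x/a)$ and $\psi(x/a)-(x/a)\cdot\nabla\psi(x/a)$. So it is Lipschitz, with a constant controlled by the Lipschitz constant and the support of $\psi$.

We say that $Z$ \emph{represents} $\cx$ if $\int\psi^*(Z)\rd\bsu=\int\psi\rd P_\cx$ for all such $\psi$. Every sampler gives a representation. We consider two cases, with a parameter $\sigma>1$.
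\begin{itemize}
\item[(I)] All $Z\in\cb$ are allowed, and $\alpha>(\sigma+1)/(d-1)$.
\item[(U)] Only $Z=(1,Y)\in\cb$ are allowed, and $\alpha>\max\{\sigma/(d-1),(\sigma+1/p)/d\}$.
\end{itemize}

\begin{proposition}\label{prop:perturb}
In either case, let $h_0\in C^\infty(\sph)$ be positive and let $s<\sigma$. Then there are smooth $h$, arbitrarily close to $h_0$ in $\ch^s$, for which no allowed $Z$ represents $\cx_h$.
\end{proposition}
\begin{proof}
We use boundary bumps, as \cite{d74} and \cite{b76} did in their entropy bounds. For small $\delta$, take $N\asymp\delta^{1-d}$ rotated copies $\phi_i$ of one smooth bump on $\sph$. They have disjoint supports of radius $\delta$ and satisfy $0\le\phi_i\le1$, $|D^k\phi_i|\le C_k\delta^{-k}$ and $\int\phi_i^2\ge c\delta^{d-1}$. For $a\in\{0,1\}^N$ put
\[
h_a=h_0+\delta^\sigma\sum_ia_i\phi_i.
\]
Then $\Vert h_a-h_0\Vert_{\ch^s}\le C\delta^{\sigma-s}$. Greedy selection gives $e^{cN}$ words $a$, each with $\lfloor N/2\rfloor$ ones, any two of which differ in at least $N/4$ places. Their domains $\cx_{h_a}$ have equal volumes. Write $P_a$ for the uniform distributions on them.

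In the coordinates $\theta$ and $z=r^d$, volume is a multiple of $\mathrm d\theta\rd z$. Given two of our words $a\ne a'$, define
\[
\psi=(2\delta-|z-h_0(\theta)|)_+\sum_i(a_i-a_i')\phi_i(\theta).
\]
This function has Lipschitz constant at most $C$, and $|\psi|\le2\delta$. Also
\begin{align}\label{eq:sep}
\int\psi\rd(P_a-P_{a'})\ge c\sum_{i:a_i\ne a_i'}\int\phi_i\int_0^{\delta^\sigma\phi_i}(2\delta-z)\rd z\rd\theta\ge c\delta^{\sigma+1}.
\end{align}

Suppose that each of these domains is represented by an allowed $Z_a$. We apply Lemma~\ref{lem:code} with $n=\lceil\delta^{1-d+\eta}\rceil$ for a small fixed $\eta>0$, and with $w=1$ or $w=\delta$. Then $\log|\mathcal F|=o(N)$. Two different words $a$ and $a'$ must therefore receive the same $\widetilde Z$, even if they use different weights.

In case (I) take $W\equiv1$ and $w=1$. If $\eta$ is small enough, then
\[
\Bigl|\int\psi\rd P_a-\int\psi^*(\widetilde Z)\Bigr|\le CL^m\delta^{\alpha(d-1-\eta)}=o(\delta^{\sigma+1}).
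\]
The same holds for $a'$, contradicting~\eqref{eq:sep}.

In case (U), $Z_a=(1,Y_a)$ where $Y_a$ has distribution $P_a$. Let $\varrho(x)=\delta+\operatorname{dist}(x,\partial\cx_{h_0})$, so that $\varrho\le C_1\delta$ on the support of $\psi$. For all $x,x'\in\real^d$,
\begin{align}\label{eq:local}
|\psi(x)-\psi(x')|\le C\delta\,|x-x'|/\varrho(x).
\end{align}
If $\varrho(x)\le2C_1\delta$ this follows from the Lipschitz bound. Otherwise $\psi(x)=0$, and $\psi(x')\ne0$ forces $|x-x'|\ge\varrho(x)/2$.

Because $\partial\cx_{h_0}$ is smooth, $\int\varrho^{-1}\rd P_a\le\Lambda$ for some $\Lambda=C\log(1/\delta)\ge1$. We may thus use $W=1/(\Lambda\varrho(Y_a))$ and $w=\delta$. Let $\widetilde Y$ be the last $d$ components of $\widetilde Z$. By~\eqref{eq:local},
\[
\Bigl|\int\psi\rd P_a-\int\psi(\widetilde Y)\Bigr|\le C\Lambda L^m\delta^{1-\alpha\eta}\max\bigl\{\delta^{\alpha(d-1)},\delta^{\alpha d-1/p}\bigr\}=o(\delta^{\sigma+1})
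\]
for small $\eta$. The same holds for $a'$, and again this contradicts~\eqref{eq:sep}.
\end{proof}

\begin{corollary}
The assertions that exponents cannot be exceeded in Theorems~\ref{thm:holder} and~\ref{thm:convex}, and the second assertion of Theorem~\ref{thm:bvhk}, are true.
\end{corollary}
\begin{proof}
Fix $\cb$, and suppose that the inequality in (I) or (U) holds with $s$ in place of $\sigma$. It then holds for some $\sigma>s$. The domains represented by an allowed $Z$ form a closed set, because $\cb$ is compact, $\psi^*$ is Lipschitz, and $\int\psi\rd P_\cx$ is continuous in $\cx$. Among star-shaped domains that set has empty interior, by Proposition~\ref{prop:perturb}.

The same is true among convex bodies, with $s=2$. Indeed, smooth bodies of positive curvature are dense. Each has the form~\eqref{eq:star} about an interior point, and the location of that point plays no role in Proposition~\ref{prop:perturb}. A smooth perturbation that is small in $\ch^2$ keeps the body convex.

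Now take the union over $m$, $b$, $p$, integer $M$ and rational $\alpha$, and apply Lemma~\ref{lem:nec}. Case (I) bounds $\gi$ and $\ai$. Case (U) with $p=2$ bounds $\au$. For $s<d-1$ the threshold in case (U) with $p=1$ is $(s+1)/d<1$, which bounds $\gu$. It also rules out having every $\tau_j\in\bvhk$, since the coordinate functions would then satisfy~\eqref{eq:disc} with $\gamma=1$.
\end{proof}

\section{Uniformity preserving mappings}\label{sec:maps}

Both of our maps separate $\cx$ into a smooth core and a collar. They differ only on the collar. From here on $t$ is a real coordinate.

\subsection{Collars and cubes}

We call a number $b$-adic if it has a finite expansion in base $b$. The next lemma is a version of a standard construction; compare \cite{bz17}.

\begin{lemma}\label{lem:collar}
A domain $\cx$ of class $s$ is a nonoverlapping union $\cx_0\cup\Psi(\Sigma)$, where $\cx_0$ is a connected smooth domain and
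\[
\Sigma=\{(\theta,z)\mid\theta\in\mathcal N,\ 0\le z\le h(\theta)\}.
\]
Here $\mathcal N$ is a closed smooth $(d-1)$-manifold with a smooth positive measure $\mathrm d\theta$, and $h\in\ch^s(\mathcal N)$ is positive. The map $\Psi$ is a smooth embedding of a neighborhood of $\Sigma$, and it carries $\mathrm d\theta\rd z$ on $\Sigma$ to the restriction of $P_\cx$. The integral of $h$ over each component of $\mathcal N$ is $b$-adic.
\end{lemma}
\begin{proof}
Cover $\partial\cx$ by finitely many graph neighborhoods. Let $\xi_i$ be the upward unit vector of the $i$th one, and let $\varphi_i\in\ch^s$ be the height above its graph. With a smooth partition of unity near $\partial\cx$, put $\xi=\sum\chi_i\xi_i$ and $\varphi=\sum\chi_i\varphi_i$. Where it exists, $\nabla\varphi_i$ is a multiple, by a factor of at least $1$, of the outer unit normal at the boundary point on the same vertical line. Outer normals in the $j$th neighborhood have inner product at least $c$ with $\xi_j$. The terms $\varphi_i\nabla\chi_i$ tend to zero at $\partial\cx$. Hence $\xi\cdot\nabla\varphi\ge c$ almost everywhere near $\partial\cx$.

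Take a small $a>0$ and a mollification $\tilde\varphi$ with $|\tilde\varphi-\varphi|<a/2$ and $\xi\cdot\nabla\tilde\varphi\ge c/2$ on $\{|\varphi|\le3a\}$. Each flow line of $\xi$ in that set crosses the smooth hypersurface $\mathcal N=\{\tilde\varphi=-a\}$ once, and later crosses $\partial\cx$ once. The travel time is in $\ch^s$ by the implicit function theorem. In flow coordinates, volume divided by $\vol(\cx)$ has a smooth positive density. Let $z$ be the integral of this density along the flow line. Shifting $z$ by a small constant on each component makes the integrals of $h$ $b$-adic. The remaining set $\cx_0$ is a retract of $\cx$, so it is connected.
\end{proof}

For a convex body we always use polar coordinates about an interior point, taken to be the origin. Then $\cx_0$ is a small ball of radius $r_0$ and $b$-adic mass, $\mathcal N=\sph$, and
\[
h(\theta)=\bigl(G(\theta)^{-d}-r_0^d\bigr)/(d\,\vol(\cx)),
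\]
where the gauge $G(x)=\inf\{\lambda>0\mid x\in\lambda\cx\}$ is convex and Lipschitz.

\begin{lemma}\label{lem:cubes}
Let a compact connected smooth $k$-manifold, possibly with boundary, carry a positive continuous density of $b$-adic total mass. Then it is a finite nonoverlapping union of smoothly embedded copies of $[0,1]^k$, each of $b$-adic mass.
\end{lemma}
\begin{proof}
Take a smooth triangulation \citep{m66}. Divide each simplex according to which barycentric coordinate is largest. Up to a permutation, each piece is the image of $[0,1]^k$ under $y\mapsto(1,y)/(1+\sum_jy_j)$. Join two cubes if they share a facet, and take a rooted spanning tree of this connected graph. Work from the leaves to the root. A small flow supported near an interior point of a shared facet transfers mass continuously between a cube and its parent. Use it to make the mass of the cube $b$-adic. At the end the root has $b$-adic mass too.
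\end{proof}

We sample each cube by sequential inversion \citep{r52,hm72}. For a positive density $\varrho\in\ch^s([0,1]^k)$ with $s\ge1$, let $S$ be the vector of successive conditional distribution functions. Its components are ratios of partial integrals of $\varrho$, so $S\in\ch^s$. It is a triangular bijection of the cube whose diagonal derivatives are bounded below. Therefore $S^{-1}\in\ch^s$, with norm controlled by $\Vert\varrho\Vert_{\ch^s}$ and $\min\varrho$. This inverse carries the uniform distribution to $\varrho$.

Apply Lemma~\ref{lem:cubes} to $\cx_0$ with the measure $P_\cx$. Apply it also to each component of $\mathcal N$, with a density to be specified that has the same integral there as $h$. Cut $[0,1)^d$ along its first coordinate into slabs whose widths are the masses of all these cubes, and rescale each slab to a unit cube. On a \emph{core slab}, $\tau$ is the smooth map to a cube of $\cx_0$ given by sequential inversion. On a \emph{collar slab} we write the coordinates as $(y,u_d)$, and sequential inversion gives a point $\theta(y)$ in a cube of $\mathcal N$.

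Our grids $\cg_\ell$ will have side $\eta=b^{-\ell}$ in $u_d$ and side $\eta^A$ in the other coordinates, for an integer $A\ge1$. Thus $v_\ell=\eta^{A(d-1)+1}$. For large $\ell$ each box lies in one slab. On core slabs, Taylor polynomials have error $O(\eta^k)$ for any $k$ we choose. Only the collar slabs need attention.

\subsection{The boundary layer map}\label{sec:layer}

This map confines the roughness of $\partial\cx$ at each scale to a layer of comparable thickness. We smooth the boundary by an amount proportional to depth, as in the change of variables of \cite{d86}. We then restore uniformity at each depth with the flow of \cite{m65}.

Choose finitely many charts of $\mathcal N$ in which $\mathrm d\theta$ is Lebesgue measure. One gets them by replacing a coordinate with an integral of the density. Use a smooth partition of unity to write $h=\sum_ih^i$, with $h^i$ compactly supported in chart $i$. Let $\phi$ be an even smooth probability density supported in the unit ball of $\real^{d-1}$. For a small fixed $\kappa>0$ and $0\le t\le1$, define a function and a vector field on $\mathcal N$ by
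\[
h_t=\sum_i\int h^i(x-\kappa ty)\phi(y)\rd y,\qquad
V_t=\kappa\sum_i\int h^i(x-\kappa ty)\,y\,\phi(y)\rd y,
\]
where each term is computed in its own chart. Then $h_0=h$ and $\partial_th_t=-\dv V_t$. In particular $h_t$ has the same integral as $h$ over each component. Because $h$ is Lipschitz and $\phi$ is even,
\begin{align}\label{eq:small}
|\dv V_t|\le C\kappa\quad\text{and}\quad|V_t|\le C\kappa^2t,
\end{align}
with $C$ independent of $\kappa$. For $0\le\lambda\le1$ put
\[
H(\theta,t)=h_t(\theta)-th_1(\theta),\qquad \rho_\lambda=h_1+\lambda\dv V_t,\qquad W_\lambda=-V_t/\rho_\lambda.
\]
Take $\kappa$ small enough that $\rho_\lambda\ge\min h/2$. Then $\partial_tH=-\rho_1$, and $H$ decreases from $h$ at $t=0$ to $0$ at $t=1$.

For fixed $t>0$ let $T_{\lambda,t}$ be the flow of $W_\lambda$ on $\mathcal N$, with $\lambda$ as time and $T_{0,t}$ the identity. Since $\partial_\lambda\rho_\lambda+\dv(\rho_\lambda W_\lambda)=0$, it carries $h_1\rd\theta$ to $\rho_\lambda\rd\theta$. It follows that
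\begin{align}\label{eq:phi}
\Phi(\theta,t)=\bigl(T_{1,t}\theta,\ H(T_{1,t}\theta,t)\bigr)
\end{align}
carries $h_1(\theta)\rd\theta\rd t$ to $\mathrm d\theta\rd z$ on $\Sigma$. It extends continuously by $\Phi(\theta,0)=(\theta,h(\theta))$.

To bound the derivatives of $\Phi$ we define majorants $B_k$ for $k\ge0$. For a domain of class $s$, let $B_k=t^{\min\{0,s-1-k\}}$. For a convex body, let $B_0=1$ and, for $k\ge1$,
\[
B_k=t^{-k}\omega(\theta,Ct),\quad\text{where}\quad\omega(\theta,t)=t+\osc\{\nabla G(x)\mid|x-\theta|\le t\}.
\]
The oscillation is over points of differentiability. The symbol $\lesssim$ allows a constant factor and an increase in the constant inside $\omega$. In both settings
\begin{align}\label{eq:major}
B_jB_k\lesssim B_{j+k}\quad\text{and}\quad B_k\lesssim B_{k+1}\lesssim B_k/t.
\end{align}

For convex bodies we also need
\begin{align}\label{eq:omega}
\omega\le C\quad\text{and}\quad\int_{\sph}\omega(\theta,t)\rd\theta\le Ct
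\end{align}
for bounded $t$. To prove the integral bound, subtract from $G$ its tangent function at $x$. The result is nonnegative and convex. On the ball of radius $2t$ about $x$ it is at most the sum of its values at the points $x\pm\zeta_j$, where $\zeta_j$ is $2\sqrt d\,t$ times the $j$th unit vector. Hence for $|x'-x|\le t$,
\[
|\nabla G(x')-\nabla G(x)|\le t^{-1}\sum_{j=1}^d\bigl(G(x+\zeta_j)-2G(x)+G(x-\zeta_j)\bigr).
\]
The integral of each second difference over a fixed cube telescopes to $O(t^2)$, because $G$ is Lipschitz. Restrict the integral to $1\le|x|\le2$ and use the fact that $\nabla G$ is constant on rays. This gives~\eqref{eq:omega}.

\begin{lemma}\label{lem:regular}
Call a bounded smooth function $F$ on $\mathcal N\times(0,1]$ regular if $|D^{k+1}F|\lesssim B_k$ for all $k\ge0$, where $D$ differentiates in $t$ and in the charts of a fixed finite atlas. Then $h_t$ is regular, and so is $f\circ\Psi\circ\Phi$ for $f\in C^\infty(\real^d)$.
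\end{lemma}
\begin{proof}
Consider $\int h^i(x-\kappa ty)\psi(y)\rd y$ with $\psi\in C_c^\infty$. A derivative in $x$ or $t$ can be put on $h^i$, giving integrals of the same form. It can instead be put on the kernel, giving a factor $O(1/t)$ and a kernel of mean zero. Put the first $s_0$ derivatives on $h^i$ and the rest on the kernel. Derivatives of order $k\le s_0$ are then bounded. Those of order $k>s_0$ are at most $Ct^{s_0-k}$ times the oscillation of $D^{s_0}h^i$ within distance $\kappa t$ of $x$. For a convex body, put just one derivative on $h^i$. The oscillation of $Dh^i$ is at most $C\omega(\theta,Ct)$. Thus $h_t$, $V_t$ and $H$ are regular in both settings.

By the Faa di Bruno formula and~\eqref{eq:major}, smooth functions of regular functions are regular. Similarly $|D^k\rho_\lambda|\lesssim B_k$ implies $|D^k(1/\rho_\lambda)|\lesssim B_k$. The terms of $D^{k+1}W_\lambda$ in which $V_t$ is differentiated are $\lesssim B_jB_{k-j}$ for some $0\le j\le k$. The remaining term is $\lesssim tB_{k+1}$ by~\eqref{eq:small}. So $W_\lambda$ is regular, uniformly in $\lambda$. It is the vanishing of $V_t$ at the boundary that prevents the loss of a derivative here.

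Let $X_\lambda(\theta,t)=(T_{\lambda,t}\theta,t)$. By~\eqref{eq:small} a trajectory has length at most $C\kappa^2t$. For small $\kappa$ it stays in one chart, and $B_k\circ X_\lambda\lesssim B_k$. Gronwall's inequality bounds $DX_\lambda$, because $DW_\lambda$ is bounded. For $k\ge1$, differentiate the flow equation $k+1$ times. We get the linear term $DW_\lambda\cdot D^{k+1}X_\lambda$ and terms
\[
D^jW_\lambda\,(D^{k_1}X_\lambda,\dots,D^{k_j}X_\lambda),\qquad j\ge2,\quad k_i\ge1,\quad\sum_ik_i=k+1.
\]
By induction on $k$ these are $\lesssim B_{j-1}\prod_iB_{k_i-1}\lesssim B_k$. Gronwall's inequality now gives $|D^{k+1}X_\lambda|\lesssim B_k$. The same product bound shows that $H\circ X_1$ is regular. Composing with the smooth function $f\circ\Psi$ finishes the proof.
\end{proof}

On each collar slab, let $\theta(y)$ come from the smooth density $h_1$, and set
\begin{align}\label{eq:layer}
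\tau(y,u_d)=\Psi\circ\Phi\bigl(\theta(y),u_d^A\bigr),\qquad J=Au_d^{A-1}.
\end{align}
On core slabs set $J=1$. This is a sampler for each integer $A\ge1$, and it is uniformity preserving for $A=1$.

\begin{proposition}\label{prop:layer}
For a domain of class $s$, the sampler~\eqref{eq:layer}, $f\in C^\infty(\real^d)$ and $p\in\{1,2\}$, the function $J\cdot(f\circ\tau)$ is $(\alpha,p)$-approximable with
\[
\alpha=\frac{A(s+1)-1+1/p}{A(d-1)+1}.
\]
For a convex body the same holds with $s=1+1/p$.
\end{proposition}
\begin{proof}
Let $F(y,t)=f\circ\Psi\circ\Phi(\theta(y),t)$. Take a box $Q\in\cg_\ell$ with $(i-1)\eta\le u_d<i\eta$, and put $t_i=(i\eta)^A$. In the variables $(y,t)$ it is a box of diameter at most $Ct_i/i$ whose top is at $t=t_i$. Expand $F$ to degree $k-1$ about a point of that top face, for a large fixed $k$. A fraction $\lambda$ of the way from this point to any other point of the box, we have $t\ge(1-\lambda)t_i$. By Lemma~\ref{lem:regular} the remainder is at most
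\[
C(t_i/i)^k\int_0^1(1-\lambda)^{k-1}\bigl((1-\lambda)t_i\bigr)^{s-k}\rd\lambda\le Ct_i^si^{-k}.
\]
This includes the boxes with $i=1$, which touch the boundary. The Taylor polynomial times $J$ is a polynomial in $\bsu$. We may therefore take $e_\ell=C(i\eta)^{A-1}t_i^si^{-k}$ on $Q$, and then
\[
\Vert e_\ell\Vert_p^p\le C\sum_{i\ge1}\eta\,(i\eta)^{p(A-1+As)}i^{-kp}\le C\eta^{1+p(A-1+As)}.
\]
This is~\eqref{eq:approx} with the stated $\alpha$.

For a convex body the same calculation bounds the remainder by $Ct_ii^{-k}\omega_Q$, where $\omega_Q$ is the supremum of $\omega(\theta(y),Ct_i)$ over $Q$. We have $\omega_Q\le\omega(\theta(y),C't_i)$ throughout $Q$. By~\eqref{eq:omega}, the average of $\omega_Q^p$ over the boxes with a given $i$ is at most $Ct_i$. So $t_i^{1+1/p}$ takes the place of $t_i^s$ in the sum.
\end{proof}

Take $A=1$ and apply Lemma~\ref{lem:suff}. For class $s$ we get $\gu\ge\min\{1,(s+1)/d\}$ and $\au\ge(s+1/2)/d$. For convex bodies with $d\ge3$ we get $\gu\ge3/d$ and $\au\ge2/d$.

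\subsection{The stretching map}

The second map spreads the roughness evenly through the collar, which keeps the dependence on $u_d$ smooth. Let $\theta(y)$ come from the density $h$ itself, and on collar slabs set
\begin{align}\label{eq:stretch}
\tau(y,u_d)=\Psi\bigl(\theta(y),\,u_d\,h(\theta(y))\bigr).
\end{align}
The resulting map is uniformity preserving.

\begin{proposition}\label{prop:stretch}
For a domain of class $s$ and $f\in C^\infty(\real^d)$, the map~\eqref{eq:stretch} makes $f\circ\tau$ $(\alpha,2)$-approximable for every $\alpha<s/(d-1)$. If $s\ge d-1$, or if $\cx$ is convex and $d\le3$, then $f\circ\tau\in\bvhk$ for all $f\in C^d(\real^d)$.
\end{proposition}
\begin{proof}
On a collar slab, $f\circ\tau$ and each of its derivatives in $u_d$ lie in $\ch^s$ as functions of $y$, uniformly in $u_d$. Expand first in $u_d$ and then in $y$. The error on a box of $\cg_\ell$ is $O(\eta^k+\eta^{As})$ with $k$ at our disposal. This gives $\alpha=As/(A(d-1)+1)$ for every $A$.

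For the variation it is enough to treat one slab, and the core slabs are immediate. A function $F\in C^d([0,1]^d)$ has
\begin{align}\label{eq:hk}
\vhk(F)\le C\sum_{\varnothing\ne u\subseteq\{1,\dots,d\}}\int_{[0,1]^d}|\partial^uF|,
\end{align}
where $\partial^u$ differentiates once in each coordinate of $u$. This follows from the usual bound by integrals over upper faces \citep[Section 2]{bo16}, on applying $|\phi(1)|\le\int_0^1(|\phi|+|\phi'|)$ in each remaining coordinate.

Replace $h$ by the smooth function $h_t$, both in~\eqref{eq:stretch} and in the sequential inversion, keeping the cube of $\mathcal N$ fixed. As $t\to0$ the resulting functions $F$ converge pointwise to $f\circ\tau$. Variation is lower semicontinuous under pointwise limits, so we need only bound~\eqref{eq:hk} uniformly in $t$. Each $\partial^uF$ involves at most $d-1$ derivatives in $y$. If $s\ge d-1$, then $h_t$ and $S^{-1}$ have uniformly bounded derivatives to that order, and we are done. This includes convex bodies with $d=2$.

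For a convex body with $d=3$, Lemma~\ref{lem:regular} and~\eqref{eq:omega} give $|D_\theta h_t|\le C$ and $\int|D_\theta^2h_t|\rd\theta\le C$. These two bounds pass to the density on the cube and then to $S$. They pass to $S^{-1}$ as well, because $S$ is uniformly bi-Lipschitz and $|D^2S^{-1}|\le C|D^2S|\circ S^{-1}$. By the chain rule,
\[
|\partial^uF|\le C\bigl(1+|D^2S^{-1}|(y)+|D_\theta^2h_t|(\theta(y))\bigr),
\]
and the integral of the right side is uniformly bounded.
\end{proof}

This proves $\au\ge s/(d-1)$ and completes the proof of Theorem~\ref{thm:bvhk}.

\section{Nonuniform transformations}\label{sec:nonunif}

A uniformity preserving map sends only a fraction $O(\delta)$ of the cube to within distance $\delta$ of $\partial\cx$. That is what case (U) of Section~\ref{sec:counter} exploits. Importance sampling can send much more of the cube there.

\subsection{Importance sampling for H\"older domains}

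The substitution $t=u_d^A$ in~\eqref{eq:layer} is a power map of the kind that \cite{bo16} used on the simplex. As $A\to\infty$, the exponent in Proposition~\ref{prop:layer} tends to $(s+1)/(d-1)$ for both values of $p$. Lemma~\ref{lem:suff} then gives the lower bounds on $\gi$ and $\ai$ in Theorem~\ref{thm:holder}, whose proof is now complete.

\subsection{Importance sampling for convex bodies}

For convex bodies the same argument gives only $\ai\ge5/(2(d-1))$, because edges are costly in $L^2$. To reach $3/(d-1)$ we parametrize by normal directions, which opens up the edges. The Jacobian then oscillates and can nearly vanish. We remove its oscillation by sorting the mass into lists of equal weights.

\begin{proposition}\label{prop:lists}
Every convex body $\cx\subset\real^d$ with $d\ge3$ has a sampler on $[0,1)^{d+1}$, with $J\ge0$, such that $J\cdot(f\circ\tau)$ is $(\alpha,2)$-approximable for all $\alpha<3/(d-1)$ and all $f\in C^\infty(\real^d)$.
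\end{proposition}
\begin{proof}
\emph{Step 1: shells.} Let $K=\{x\mid G(x)^2+|x|^2\le1\}$. The map $\Theta(x)=x/\sqrt{1-|x|^2}$ is a smooth diffeomorphism near $K$, and $\Theta(K)=\cx$. Let $\mathsf H$ be the support function of $K$. Then $\mathsf H^2/2$ is the convex conjugate of the strongly convex function $(G^2+|x|^2)/2$, so its gradient is Lipschitz. Hence $\mathsf H\in\ch^2$ near $\sph$.

Put $\delta_j=2^{-j}$. Average $\mathsf H(Rx)$ over rotations $R$, using a mollifier of width $\delta_j$ that is invariant under $R\mapsto R^{-1}$. Then add $\delta_j^2|x|$. The result is the support function of a smooth body of positive curvature, and on $\sph$ it is within $C\delta_j^2$ of $\mathsf H$. Multiply it by $1-C'\delta_j^2$, for a large $C'$, and call the product $\mathsf H_j$. For $j\ge j_0$ these functions increase strictly to $\mathsf H$ on $\sph$. Set $\mathsf H_{j_0-1}=0$. The usual mollifier estimates give, on $\sph$ and for $k\ge0$,
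\begin{align}\label{eq:support}
|D^k\mathsf H_j|\le C_k\delta_j^{\min\{0,2-k\}},\qquad|D^k(\mathsf H_{j+1}-\mathsf H_j)|\le C_k\delta_j^{2-k}.
\end{align}

Let $\mathsf H_{j,t}=(1-t)\mathsf H_j+t\mathsf H_{j+1}$ for $0\le t\le1$. The map $(\theta,t)\mapsto\nabla\mathsf H_{j,t}(\theta)$ parametrizes the shell between two consecutive bodies. These shells fill $K$ up to a null set. The Jacobian is
\[
(\mathsf H_{j+1}-\mathsf H_j)\det\bigl(D^2\mathsf H_{j,t}|_{\theta^\perp}\bigr)=\sum_{a=0}^{d-1}t^a(1-t)^{d-1-a}w_{j,a}(\theta).
\]
Each $w_{j,a}\ge0$, as one sees by simultaneously diagonalizing the two Hessians. By~\eqref{eq:support}, $|D^kw_{j,a}|\le C_k\delta_j^{2-k}$.

\emph{Step 2: cells.} Divide $\sph$ into the central projections of the $2d$ faces of a cube. Identify each with $[0,1]^{d-1}$ and absorb the area element into $w=w_{j,a}$. A choice of $j$, $a$ and a face will be called a \emph{type}. On a fixed neighborhood of the face, $w$ is nonnegative and bounded in $C^2$. Therefore $|\nabla w|^2\le Cw$ on the face, and $\sqrt w$ is Lipschitz there, uniformly over types.

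Following \cite{fp78}, partition $\{w>0\}$ into the maximal dyadic cubes $Q$ whose side $\lambda$ is at most $\inf_Q\sqrt w$. On such a cube $w\asymp\lambda^2$ and $\lambda\le C\delta_j$. It follows that $|D^kw|\le C_k\lambda^{2-k}$ on $Q$ for all $k\ge0$. Sequential inversion for the density proportional to $w$ thus gives a map $\theta_Q:[0,1]^{d-1}\to Q$ with $|D^k\theta_Q|\le C_k\lambda$ for $k\ge1$.

Call $Q$, together with its type, a \emph{cell}. Its mass is $\pi_Q=\int_Qw<C_0\lambda^{d+1}$. With $x=\nabla\mathsf H_{j,t}(\theta_Q(y))$, define
\[
\tau_Q(y,t)=\Theta(x),\qquad J_Q(y,t)=t^a(1-t)^{d-1-a}\det D\Theta(x)/\vol(\cx),
\]
and $g_Q=J_Q\cdot(f\circ\tau_Q)$. Then $\mu=\sum_Q\pi_Q\int g_Q$ for all bounded Borel $f$. For smooth $f$, \eqref{eq:support} shows that the $g_Q$ are uniformly bounded in every $C^k([0,1]^d)$. It also shows that cells of the same type satisfy
\begin{align}\label{eq:near}
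\Vert g_Q-g_{Q'}\Vert_\infty\le C\operatorname{diam}(Q\cup Q').
\end{align}

\emph{Step 3: lists.} Write $\pi_Q=C_0\lambda^{d+1}\sum_{k\ge1}\beta_k(Q)2^{-k}$ with $\beta_k(Q)\in\{0,1\}$. Fix a type, a side $\lambda=2^{-i}$ and a digit $k$. At most $\lambda^{1-d}$ of those cells have $\beta_k(Q)=1$. Order them along a space-filling curve that is H\"older with exponent $1/(d-1)$, a device used for quadrature by \cite{ho16}. Then cut them into $O(i+1)$ lists whose lengths are powers of $b$.

Give these lists rank $r=i+k$. Since $j\le i+C$, there are $O(r^3)$ lists of rank $r$ in all. We can therefore give the lists disjoint $b$-adic intervals $I\subset[0,1)$ with $|I|\asymp r^{-5}$, by packing the intervals from the left in order of decreasing length.

Divide the interval $I$ of a list of $M$ cells into $M$ equal parts, one for each cell in order. For $u_0$ in the part belonging to $Q$, set
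\[
\tau(u_0,y,t)=\tau_Q(y,t),\qquad J(u_0,y,t)=\Lambda_IJ_Q(y,t),
\]
where
\[
\Lambda_I=MC_0\lambda^{d+1}2^{-k}/|I|\le C\lambda^22^{-k}r^5.
\]
For unused $u_0$ set $J=0$ and let $\tau$ be constant. Each cell receives total weight $\pi_Q$, and $J$ is bounded. So this is a sampler.

\emph{Step 4: approximation.} Put $g=J\cdot(f\circ\tau)$ and fix $0<\epsilon<1$. Let $N$ be a power of $b$, and divide the $u_0$ axis into $N$ equal intervals. On each interval let $e$ be the supremum of $\Vert g(u_0,\cdot)-g(u_0',\cdot)\Vert_\infty$ over pairs of its points. We claim that
\begin{align}\label{eq:claim}
\Vert e\Vert_2\le CN^{-(3-\epsilon)/(d-1)}.
\end{align}

An interval that is not contained in any $I$ meets only lists with $|I|<1/N$. Those have $r\ge cN^{1/5}$ and $\Lambda_I\le C2^{-r}r^5$, so $e$ is negligible there. Next consider a list with $n=N|I|\ge1$. If $n\ge M$ then $e=0$ on $I$. Otherwise the list is cut into $n<M\le\lambda^{1-d}$ consecutive groups. These occupy parameter intervals of the curve whose lengths $l_1,\dots,l_n$ sum to at most $1$. By~\eqref{eq:near} and Jensen's inequality, which applies because $d\ge3$, the mean of $e^2$ over $I$ is at most
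\[
\frac{C\Lambda_I^2}n\sum_{q=1}^n\bigl(l_q^{2/(d-1)}+\lambda^2\bigr)\le C\Lambda_I^2n^{-2/(d-1)}.
\]
Since $\lambda\le n^{-1/(d-1)}$ and $n\ge cNr^{-5}$,
\[
\Lambda_In^{-1/(d-1)}\le C2^{-\epsilon r}r^5n^{-(3-\epsilon)/(d-1)}\le CN^{-(3-\epsilon)/(d-1)}
\]
uniformly over lists. The intervals $I$ are disjoint, so~\eqref{eq:claim} follows.

Finally, use grids with side $1/N=b^{-A\ell}$ in $u_0$ and side $b^{-\ell}$ in the other $d$ coordinates. On each box, freeze $u_0$ and take a Taylor polynomial of high fixed degree in $(y,t)$. The error is at most $e+CN^{-3}$. Hence $g$ is $(\alpha,2)$-approximable with
\[
\alpha=\frac{3-\epsilon}{d-1}\cdot\frac A{A+d}.
\]
Here $\epsilon$ is arbitrarily small and $A$ is arbitrarily large.
\end{proof}

Lemma~\ref{lem:suff} now gives $\ai\ge3/(d-1)$ and $\gi\ge\min\{1,3/(d-1)\}$. This completes the proof of Theorem~\ref{thm:convex}.

One exponent in that theorem remains undetermined. For most convex bodies with $d\ge3$ we have shown only that $2/d\le\au\le\max\{2/(d-1),5/(2d)\}$. We have also not studied how the constants grow with $d$, or the cost of evaluating our transformations.

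\end{document}
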